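# A short proof of the uniform consistency of the smoothed local Hill estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardes and Stupfler proved that their smoothed local Hill estimator of the conditional tail index is uniformly weakly consistent on compact sets interior to the support of a random covariate, under regularity conditions on the model and growth conditions on the tuning parameters. We give a short, elementary proof of this theorem. The expected number of distinct subsamples selected by a moving ball is polynomial in the sample size, whatever the norm, so a union bound replaces the study of the oscillations of the estimator. Several of the original hypotheses turn out to be unnecessary. Pointwise asymptotic normality, under the original second-order condition, follows from the same representation of the estimator.

**AMS Subject Classifications:** 62G05, 62G20, 62G30, 62G32.

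**Keywords:** Conditional tail index, Hill estimator, random covariate, uniform consistency, Rényi's representation.

## 1 Introduction

A distribution is heavy-tailed when its quantile of order $1-\alpha$ behaves like $\alpha^{-\gamma}$ as $\alpha\to0$, up to a slowly varying factor. The tail index $\gamma>0$ is commonly estimated by the statistic of Hill [11], the mean log-excess over an upper order statistic. Resnick and Stărică [16] suggested averaging this statistic over several thresholds. Deviation inequalities for it, based on the representations of Rényi and Karamata, are given by Boucheron and Thomas [5] and Lederer *et al.* [13].

When a covariate is recorded with the response, the tail index becomes a function. For nonrandom covariates, Gardes and Girard [6] estimated it by weighted sums of log-spacings in a moving window. For random covariates, Goegebeur *et al.* [8] proposed a kernel estimator with a nonrandom threshold, whose uniform strong consistency is proved in Goegebeur *et al.* [9]. The estimator of Gardes and Stupfler [7] is an average of local Hill statistics, whose thresholds are random. Their main theorem is its uniform weak consistency. Their proof, the only one we know of, follows Härdle and Marron [10]: it treats a fine grid first, and then bounds the oscillation of the estimator between grid points. The second step is the hard one, because the subsample, the ranks and the thresholds all change as the window moves.

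This paper gives a proof without that step. A local Hill statistic depends on the centre of the window only through the set of observations in the window. We therefore count these sets, and apply a union bound conditionally on the covariates. This principle goes back to Vapnik and Chervonenkis [17], and is used in local regression by Xue and Kpotufe [18], Jiang [12] and Bettinger *et al.* [2], among others. Those works use a deterministic bound on the number of sets. This would not give the theorem of [7] in full, because its norm is arbitrary. Indeed, translates of a convex body in $\mathbb R^3$ can have infinite Vapnik–Chervonenkis dimension (Naszódi and Taschuk [14]; see Bhusal *et al.* [3] for balls of norms). We bound the *expected* number of sets instead. Thin annuli are used for this, as in [7, Lemma 6], but all we need about them is the identity $\mathbb E(2^N)=(1+p)^n$ for a binomial variable $N$ with parameters $n$ and $p$.

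Section 2 recalls the model and the estimator, and Section 3 states the results. They are proved in Section 4, with three short lemmas checked in the Appendix. No result of [7] is assumed.

## 2 Estimation of the conditional tail index

The data are independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ which follows the model of [7]:

$(\mathcal M)$ The covariate $X$ has a density $f$, whose support $S$ has nonempty interior. For $x\in S$, the survival function $\overline F(\cdot|x)$ of $Y$ given $X=x$ is continuous and decreasing, with inverse
$$q(\alpha|x)=\alpha^{-\gamma(x)}\ell(\alpha^{-1}|x),\qquad \alpha\in(0,1),$$
where $\gamma(x)>0$ and $\ell(\cdot|x)$ is slowly varying at infinity.

Fix any norm on $\mathbb R^d$. Write $B(x,r)$ for its closed balls and $\mathcal V$ for the volume of $B(0,1)$. Let $h=h_n\to0$ be a nonrandom positive bandwidth, and put
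$$I(x)=\{i\le n: X_i\in B(x,h)\},\qquad M_n(x,h)=\operatorname{card}I(x).$$
Let $Z_1(x)\ge Z_2(x)\ge\cdots$ be the ordered responses $Y_i$, $i\in I(x)$. The local Hill statistics are
$$H_j(x)=\frac1j\sum_{i=1}^j\log\frac{Z_i(x)}{Z_{j+1}(x)}\qquad\text{if }1\le j<M_n(x,h),$$
and $H_j(x)=0$ otherwise. For $a\in[0,1)$ and an integer $k_x\in[2/(1-a),n]$ depending on $n$, the smoothed local Hill estimator is
$$\widehat\gamma_a(x,k_x,h)=\frac1{\operatorname{card}J_x}\sum_{j\in J_x}H_j(x),\qquad J_x=\{\lfloor(1-a)k_x\rfloor-1,\dots,k_x-1\}.\tag{1}$$

This is the statistic defined in [7, (3)–(4)], where the sum is indexed by ranks in the whole sample. The Hill statistic of rank $l$ there vanishes unless the $l$th largest response has its index in $I(x)$, and it equals $H_j(x)$ when that response is $Z_{j+1}(x)$.

## 3 Main results

Let $\Omega$ be a compact subset of the interior of $S$. Our first condition is weaker than its counterpart in [7]. The other three are unchanged.

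**(A1)** The function $\gamma$ is bounded on $\Omega$, and there are constants such that $0<\underline f\le f\le\overline f<\infty$ on a neighbourhood of $\Omega$.

Given $\delta>0$ and $r\ge2$, we measure the variation of the quantiles within a window by
$$\omega_r(x)=\sup\left\{|\log q(\alpha|x')-\log q(\alpha|x)|:\ r^{-1-\delta}\le\alpha\le1-r^{-1-\delta},\ x'\in S\cap B(x,h)\right\}.$$

**(A2)** For some $\delta>0$, $\sup_{x\in\Omega}\omega_n(x)\to0$ as $n\to\infty$.

**(A3)** For $x\in S$ and $t\ge1$,
$$\ell(t|x)=c(x)\exp\left(\int_1^t\frac{\Delta(u|x)}u\,du\right),$$
where $c(x)>0$, and $\Delta(\cdot|x)$ is ultimately monotonic with limit $0$ at infinity.

Set $\overline\Delta_x(t)=\sup_{u\ge1/t}|\Delta(u|x)|$.

**Theorem 1.** *Suppose that $(\mathcal M)$, **(A1)**, **(A2)** and **(A3)** hold, that $\sup_{x\in\Omega}\overline\Delta_x(t)\to0$ as $t\to0$, and that*
$$\inf_{x\in\Omega}\frac{k_x}{\log n}\to\infty,\qquad\sup_{x\in\Omega}\frac{k_x}{nh^d}\to0.\tag{2}$$
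*Then, for every $a\in[0,1)$,*
$$\sup_{x\in\Omega}|\widehat\gamma_a(x,k_x,h)-\gamma(x)|\xrightarrow{\mathbb P}0.$$

If the supremum is not measurable, the convergence is meant in outer probability.

Theorem 1 contains [7, Theorem 1]. That theorem assumes that $\gamma$ is continuous and that $f$ is positive and Hölder continuous on $S$, which gives **(A1)** by compactness. In place of the second half of (2), it assumes the stronger conditions $nh^d/\log n\to\infty$ and $\sup_{x\in\Omega}k_x\log(nh^d)/(nh^d)\to0$. It also requires that $a>0$ and that $|k_x-k_{x'}|$ be uniformly bounded for $\|x-x'\|\le h$. Neither requirement is needed here.

The limit distribution calls for a second-order condition.

**(A4)** For $x\in S$, $|\Delta(\cdot|x)|$ is regularly varying at infinity with index $\rho(x)<0$.

**Theorem 2** ([7, Theorem 2]). *Suppose that $(\mathcal M)$, **(A3)** and **(A4)** hold. Fix $x\in S$ and $a\in[0,1)$, and let $m_x$ be integers, depending on $n$, with $\mathbb P(M_n(x,h)=m_x)>0$. Assume that $k_x\to\infty$, $k_x/m_x\to0$, $k_x^{1/2}\omega_{m_x}(x)\to0$ for some $\delta>0$, and $k_x^{1/2}\Delta(m_x/k_x|x)$ has a finite limit. Then, given $M_n(x,h)=m_x$,*
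$$k_x^{1/2}\left(\widehat\gamma_a(x,k_x,h)-\gamma(x)-\frac{\Delta(m_x/k_x|x)}{1-\rho(x)}\mathcal{AB}(a,x)\right)\xrightarrow{d}\mathcal N\left(0,\gamma^2(x)\mathcal{AV}(a)\right).$$
*Here $\mathcal{AB}(0,x)=\mathcal{AV}(0)=1$ and, for $a>0$,*
$$\mathcal{AB}(a,x)=\frac{1-(1-a)^{1-\rho(x)}}{a(1-\rho(x))},\qquad\mathcal{AV}(a)=\frac{2(a+(1-a)\log(1-a))}{a^2}.$$

## 4 Proofs

Put $\mathbf X=(X_1,\dots,X_n)$, $V_i=\overline F(Y_i|X_i)$ and $T_i=-\log V_i$. As each $\overline F(\cdot|x)$ is continuous, the $V_i$ are independent and uniform on $(0,1)$ given $\mathbf X$. The $T_i$ are thus independent and standard exponential given $\mathbf X$. We discard a null set so that the $V_i$ are distinct and $Y_i=q(V_i|X_i)$.

For $I\subset\{1,\dots,n\}$ with $m$ elements, let $T_1^I>\dots>T_m^I$ be the ordered values of $(T_i)_{i\in I}$, and let
$$E_i^I=i\,(T_i^I-T_{i+1}^I),\qquad1\le i<m.$$
Rényi's representation [15] says that these normalised spacings of a standard exponential sample are independent and standard exponential. This holds conditionally on $\mathbf X$, for each $I$.

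### 4.1 Proof of the uniform weak consistency

We use two lemmas, proved in the Appendix. The first is a form of the comparison made in [7, Lemma 5], and involves no probability.

**Lemma 1.** *Assume $(\mathcal M)$ and **(A3)**. Let $x\in S$ and $I=I(x)$. For $1\le i<\operatorname{card}I$, let $D_i(x)$ be the mean value of $s\mapsto\Delta(e^s|x)$ on $[T^I_{i+1},T^I_i]$. If $r^{-1-\delta}\le V_i\le1-r^{-1-\delta}$ for all $i\in I$, then for $1\le j<\operatorname{card}I$,*
$$\left|H_j(x)-\frac1j\sum_{i=1}^j(\gamma(x)+D_i(x))E_i^I\right|\le2\omega_r(x).$$

The second is the usual Chernoff bound.

**Lemma 2.** *If $E_1,\dots,E_j$ are independent standard exponential variables and $0<\varepsilon\le1$, then*
$$\mathbb P\left(\left|\frac1j\sum_{i=1}^jE_i-1\right|>\varepsilon\right)\le2e^{-j\varepsilon^2/4}.$$

Theorem 1 will follow from a bound which holds for all centres and thresholds at once.

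**Proposition 1.** *Assume $(\mathcal M)$, **(A1)** and **(A3)**. Let $\delta>0$, and let $K=K_n$ be integers with $K/\log n\to\infty$ and $K/(nh^d)\to0$. Set*
$$\varepsilon_j=\sqrt{\frac{4(d+2)\log n}{j}},\qquad t_n=\frac{2^{d+2}K}{\underline f\,\mathcal V\,nh^d}.$$
*Outside an event of probability $O(n^{-1}+n^{-\delta})$, for all $x\in\Omega$ and all integers $j$ with $4(d+2)\log n\le j\le K$,*
$$|H_j(x)-\gamma(x)|\le\gamma(x)\varepsilon_j+2\overline\Delta_x(t_n)+2\omega_n(x).\tag{3}$$

**Proof of Proposition 1** – Since $h\to0$ and $nh^d\to\infty$, we may take $n$ so large that $2/n\le h\le1/2$, $t_n<1$, and $\underline f\le f\le\overline f$ on $B(x,2h)$ for all $x\in\Omega$. Let $G$ be a maximal subset of $\Omega$ with mutual distances greater than $1/n$. Every point of $\Omega$ is within $1/n$ of $G$. The balls $B(z,1/(2n))$, $z\in G$, are disjoint and lie in a fixed bounded set, so $\operatorname{card}G=O(n^d)$.

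*Step 1: there are few subsamples.* For $z\in G$, let $\mathcal I_z$ be the family of all sets $I$ such that
$$\{i:\|X_i-z\|\le h-1/n\}\subset I\subset\{i:\|X_i-z\|\le h+1/n\}.$$
The family $\mathcal I=\bigcup_{z\in G}\mathcal I_z$ depends only on $\mathbf X$. By the triangle inequality, it contains $I(x)$ for every $x\in\Omega$. Now $\operatorname{card}\mathcal I_z=2^{N_z}$, where $N_z$ counts the covariates in $B(z,h+1/n)\setminus B(z,h-1/n)$. This count is binomial, with success probability
$$p_z\le\overline f\,\mathcal V\left[(h+1/n)^d-(h-1/n)^d\right]\le2d\,\overline f\,\mathcal V/n.$$
Consequently
$$\mathbb E(\operatorname{card}\mathcal I)\le\sum_{z\in G}(1+p_z)^n\le e^{2d\overline f\mathcal V}\operatorname{card}G=O(n^d).\tag{4}$$

*Step 2: the spacings concentrate in every subsample.* Consider the event that
$$\left|\frac1j\sum_{i=1}^jE_i^I-1\right|\le\varepsilon_j\quad\text{for all }I\in\mathcal I\text{ and }4(d+2)\log n\le j<\operatorname{card}I.\tag{5}$$
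Given $\mathbf X$, the family $\mathcal I$ is fixed and there are at most $n\operatorname{card}\mathcal I$ pairs $(I,j)$. For each pair $\varepsilon_j\le1$, so the inequality fails with conditional probability at most $2n^{-d-2}$, by Rényi's representation and Lemma 2. By (4), the event (5) fails with probability at most $2n^{-d-1}\mathbb E(\operatorname{card}\mathcal I)=O(1/n)$.

*Step 3: the thresholds are high.* For $z\in G$, let $L_z$ count the indices $i$ with $X_i\in B(z,h/2)$ and $V_i\le t_n$. It is binomial, with success probability $\pi_z\ge\underline f\,\mathcal V(h/2)^dt_n=4K/n$. Markov's inequality gives
$$\mathbb P(L_z\le K)\le2^K\mathbb E(2^{-L_z})=2^K(1-\pi_z/2)^n\le2^Ke^{-2K}\le e^{-K}.$$
Each ball $B(x,h)$, $x\in\Omega$, contains some $B(z,h/2)$, $z\in G$. Hence, outside an event of probability $O(n^de^{-K})=O(1/n)$,
$$M_n(x,h)\ge K+1\quad\text{and}\quad T_{K+1}^{I(x)}\ge\log(1/t_n)\quad\text{for all }x\in\Omega.\tag{6}$$

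*Conclusion.* With probability at least $1-2n^{-\delta}$, all the $V_i$ lie in $[n^{-1-\delta},1-n^{-1-\delta}]$. Suppose that this holds, together with (5) and (6). By (6), $|D_i(x)|\le\overline\Delta_x(t_n)$ for $i\le K$ and $x\in\Omega$. Lemma 1 with $r=n$, and (5) with $I=I(x)$, then give
$$|H_j(x)-\gamma(x)|\le\gamma(x)\varepsilon_j+(1+\varepsilon_j)\overline\Delta_x(t_n)+2\omega_n(x)$$
for all $x$ and $j$ in the statement. As $\varepsilon_j\le1$, this proves (3). ∎

**Proof of Theorem 1** – Take $K=\max_{x\in\Omega}k_x$, $\kappa=\min_{x\in\Omega}\min J_x$, and $\delta$ as in **(A2)**. By (2), Proposition 1 applies, $t_n\to0$ and $\kappa/\log n\to\infty$. The estimator (1) is an average of statistics $H_j(x)$ with $\kappa\le j\le K$. So, with probability tending to one,
$$\sup_{x\in\Omega}|\widehat\gamma_a(x,k_x,h)-\gamma(x)|\le\varepsilon_\kappa\sup_{x\in\Omega}\gamma(x)+2\sup_{x\in\Omega}\overline\Delta_x(t_n)+2\sup_{x\in\Omega}\omega_n(x).$$
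The right-hand side is nonrandom and tends to $0$. ∎

### 4.2 Proof of the asymptotic normality

We work conditionally on $\{M_n(x,h)=m_x\}$. We drop $x$ from the notation, and write $E_i=E_i^{I(x)}$ and $\Delta_n=\Delta(m/k|x)$. The conditioning event and $I(x)$ depend only on $\mathbf X$. Hence the $T_i^{I(x)}$ are distributed as the order statistics of $m$ independent standard exponential variables, and the $E_i$ are independent and standard exponential.

The next lemma takes the place of the exponential representation of Beirlant *et al.* [1], which is quoted in [7].

**Lemma 3.** *Under the hypotheses of Theorem 2,*
$$\max_{1\le i<k}\left|\frac{D_i}{\Delta_n}-\left(\frac ik\right)^{-\rho}\right|\xrightarrow{\mathbb P}0.$$

**Proof of Theorem 2** – Lemma 1 applies with $r=m$, with probability at least $1-2m^{-\delta}$. Averaging over $j\in J$ gives
$$\widehat\gamma_a=\sum_{i=1}^{k-1}w_i(\gamma+D_i)E_i+o_{\mathbb P}(k^{-1/2}),\qquad w_i=\frac1{\operatorname{card}J}\sum_{j\in J,\ j\ge i}\frac1j.\tag{7}$$
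The weights satisfy $\sum_iw_i=1$ and $0\le w_i\le1/\min J=O(1/k)$.

Let $W$ and $W'$ be independent and uniform on $[1-a,1]$, both being equal to $1$ if $a=0$. The uniform law on $\{j/k:j\in J\}$ converges weakly to the law of $W$, and its support stays in a compact subset of $(0,1]$. Exchanging sums, we obtain
$$k\sum_iw_i^2=\frac1{(\operatorname{card}J)^2}\sum_{j,j'\in J}\frac k{\max(j,j')}\to\mathbb E\left(\frac1{\max(W,W')}\right)=\mathcal{AV}(a),\tag{8}$$
$$\sum_iw_i\left(\frac ik\right)^{-\rho}=\frac1{\operatorname{card}J}\sum_{j\in J}\left(\frac jk\right)^{-\rho}\frac1j\sum_{i=1}^j\left(\frac ij\right)^{-\rho}\to\frac{\mathbb E(W^{-\rho})}{1-\rho}=\frac{\mathcal{AB}(a,x)}{1-\rho}.\tag{9}$$
For $a>0$, the two expectations are the elementary integrals $2a^{-2}\int_{1-a}^1(t-1+a)t^{-1}dt$ and $a^{-1}\int_{1-a}^1t^{-\rho}dt$.

Since $\sum_i(k^{1/2}w_i)^3=O(k^{-1/2})$, Lyapunov's central limit theorem and (8) give
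$$k^{1/2}\left(\sum_iw_iE_i-1\right)\xrightarrow{d}\mathcal N(0,\mathcal{AV}(a)).\tag{10}$$
In particular $\sum_iw_iE_i=O_{\mathbb P}(1)$, so Lemma 3 yields
$$\frac1{\Delta_n}\sum_iw_iD_iE_i=\sum_iw_i\left(\frac ik\right)^{-\rho}E_i+o_{\mathbb P}(1)=\frac{\mathcal{AB}(a,x)}{1-\rho}+o_{\mathbb P}(1).\tag{11}$$
The last equality holds because the middle sum has its mean given by (9) and variance at most $\sum_iw_i^2\to0$. As $k^{1/2}\Delta_n$ is bounded, inserting (10) and (11) into (7) proves the theorem. ∎

## Appendix

**Proof of Lemma 1** – The function $g(t)=\log q(e^{-t}|x)$ is increasing on $(0,\infty)$. By **(A3)**,
$$g(t)=\log c(x)+\int_0^t\left(\gamma(x)+\Delta(e^s|x)\right)ds.$$
For $i\in I$, the identity $Y_i=q(V_i|X_i)$ gives $|\log Y_i-g(T_i)|\le\omega_r(x)$. If every entry of a list moves by at most a given amount, so does its $i$th largest entry. Hence $|\log Z_i(x)-g(T_i^I)|\le\omega_r(x)$ for $1\le i\le\operatorname{card}I$. It follows that $H_j(x)$ is within $2\omega_r(x)$ of
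$$\frac1j\sum_{i=1}^j\left[g(T_i^I)-g(T_{j+1}^I)\right]=\frac1j\sum_{i=1}^ji\left[g(T_i^I)-g(T_{i+1}^I)\right]=\frac1j\sum_{i=1}^j(\gamma(x)+D_i(x))E_i^I.\qquad∎$$

**Proof of Lemma 2** – For $|\lambda|\le1/2$,
$$\log\mathbb E\left(e^{\lambda(E_1-1)}\right)=-\lambda-\log(1-\lambda)=\sum_{r\ge2}\frac{\lambda^r}r\le\lambda^2.$$
Markov's inequality with $\lambda=\pm\varepsilon/2$ bounds each of the two tails by $\exp(j\varepsilon^2/4-j\varepsilon^2/2)$. ∎

**Proof of Lemma 3** – By **(A3)** and **(A4)**, $\Delta(\cdot|x)$ is ultimately nonzero and of constant sign. The uniform convergence theorem [4, Theorem 1.5.2] states that if $R$ is positive, measurable and regularly varying with index $\rho<0$, then $R(\lambda t)/R(t)\to\lambda^\rho$ as $t\to\infty$, uniformly in $\lambda\ge\lambda_0$, for each $\lambda_0>0$. Therefore
$$\varphi_n(v):=\frac{\Delta(m/(kv)|x)}{\Delta_n}\to v^{-\rho}\quad\text{uniformly in }v\in(0,2].\tag{12}$$

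The variables $U_i=\exp(-T_i^{I(x)})$, $i\le m$, are the increasing order statistics of a uniform sample. They are thus jointly distributed as $(\Gamma_i/\Gamma_{m+1})_{i\le m}$, where the $\Gamma_i$ are the partial sums of independent standard exponential variables. The strong law of large numbers gives $\Gamma_{m+1}/m\to1$ and $\max_{i\le k}|\Gamma_i-i|/k\to0$, so
$$\eta_n:=\max_{i\le k}\left|\frac mkU_i-\frac ik\right|\xrightarrow{\mathbb P}0.$$
For $i<k$, the ratio $D_i/\Delta_n$ is an average of values $\varphi_n(v)$ with $mU_i/k\le v\le mU_{i+1}/k$. All such $v$ satisfy $|v-i/k|\le\eta_n+1/k$. The lemma now follows from (12) and the uniform continuity of $v\mapsto v^{-\rho}$ on $[0,2]$. ∎
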